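\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sensor coverage with the \emph{weighted-}$D^2$ sampling:\\ guarantees that do not grow with the number of sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of $k$ sensors in a convex planar region by the weighted-$D^2$ sampling. Deshpande proved that its expected coverage cost is at most $8(\ln k+2)$ times the optimum, up to a grid error. The worst-case factor of this sampling rule is now known to be $2\ln k+O(1)$. We prove a bound, valid for every density, every $k$ and every grid, with factor $(2+o(1))\ln\Lambda$, where $\Lambda$ is an explicit parameter that is bounded in $k$ for each density. For a sum of $m<k$ unimodal components, of any weights, shapes and positions, $\Lambda=k/(k-m)$, and we prove a matching lower bound, including the constant $2$. When $k\ge 2m$ the factor is at most $16$. We also show that the optimal leading constant in the bi-criteria guarantee for $D^2$ sampling is $2$; it was known to lie between $2$ and $2.618$.
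\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Sensor coverage} asks where to put a limited number of sensors so that the important parts of a region are observed from nearby. Cort\'es et al.\ \cite{CMKB} model it as a locational optimization problem and steer the sensors by the \emph{Lloyd descent}. The descent never increases the cost, but it may stop far from the optimum. A guarantee on the initial configuration is therefore useful, and it carries over to the final one.

Deshpande \cite{Des} obtained such a guarantee by adapting the $k$-means++ seeding of Arthur and Vassilvitskii \cite{AV}. His \emph{weighted-$D^2$ sampling} is $8(\ln k+2)$-competitive, apart from additive terms caused by a grid. Reddy \cite{Red} has recently found the exact worst-case ratio $R_k=2\ln k+O(1)$ of $k$-means++. This leaves essentially no room to improve a bound that depends on $k$ alone. However, the inputs that force the logarithm are built from about $k$ separate clumps. In a sensing task there are often many more sensors than areas of interest.

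In this paper we determine how the guarantee depends on this surplus. Suppose that the density is a sum of $m<k$ unimodal components. We show that the worst-case ratio is
\[
(2+o(1))\ln\frac{k}{k-m}\qquad\text{as }\frac{k}{k-m}\to\infty,
\]
and that it is at most $16$ whenever $k\ge2m$. The components may overlap, and no assumption is made on their weights, widths or smoothness. The comparison is with the best placement of the \emph{same} number $k$ of sensors. Our main theorem covers an arbitrary density through its $L^1$ distance from such a sum, and it gives every density an explicit factor that holds for all $k$. The sampling procedure is unchanged.

We argue in two steps. First we show that a Voronoi cell that contains no mode cannot have its mass concentrated at its sensor. As a result, some sensors of an optimal configuration are cheap to remove. Then we show that the sampling benefits from these spare sensors, with the best possible leading constant.

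\textbf{Organization:} Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:removal} bounds the cost of removing a sensor and relates coverage to weighted $k$-means. Section~\ref{sec:kmeans} states the guarantee with spare sensors and derives the main theorem. Section~\ref{sec:sharp} gives the lower bound and an extension to every dimension, and Section~\ref{sec:concl} concludes. The analysis of the sampling is in the Appendix.

\section{Related work}\label{sec:related}

Write $h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$. The factor $8(\ln k+2)$ of \cite{AV} was lowered to $5(\ln k+2)$ by Makarychev, Reddy and Shan \cite{MRS}. Reddy \cite[Theorem 1.1 and Corollary 1.2]{Red} proved that the worst-case ratio over finite Euclidean point sets satisfies
\begin{equation}\label{eq:reddy}
R_k\le 2\ln(k/2)+5\quad(k\ge1),\qquad R_k=2h_{k-1}+2\quad(k\ge19).
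\end{equation}
Planar instances with a logarithmic ratio are given in \cite{BJA}.

\emph{Bi-criteria} guarantees compare $n+\Delta$ sampled centers with the best $n$ centers \cite{ADK,Wei,MRS}. The strongest are due to Kaplan and Naori \cite[Theorems 4.5 and 4.14]{KN}. For finite Euclidean point sets and $\Delta\ge1$ they bound the expected ratio by
\begin{equation}\label{eq:KN}
\frac{3+\sqrt5}{2}\left(1+W\!\left(\frac{n-1}{e\Delta}\,e^{1/(2\Delta)}\right)\right),
\end{equation}
where $W(y)e^{W(y)}=y$. Their lower bound has the constant $2$ in place of $(3+\sqrt5)/2\approx2.618$. Theorem~\ref{thm:spare} below closes this gap in the leading term as $n/\Delta\to\infty$. Its proof extends an argument of Reddy, who treats $\Delta=0$. For moderate $n/\Delta$ the bound \eqref{eq:KN} is smaller than ours, and we use it to obtain the constant $16$.

It is observed in \cite{MRS} that overestimating the number of clusters gives a constant ratio against the optimum with the true, smaller number. Rozho\v n \cite{Roz} obtains a constant ratio with constant probability when $k$ itself is random. For a fixed density, bi-criteria bounds and Zador's asymptotic formula for the optimal cost \cite{GL} imply that the ratio stays bounded as $k\to\infty$, but that argument gives no bound for a specified $k$. Other works improve the ratio by changing the algorithm, for example by local search \cite{LS} or by an approximation scheme for sensor coverage \cite{PS}.

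\section{Coverage problem and main result}\label{sec:problem}

\subsection{Coverage problem formulation}

Let $Q\subset\R^2$ be a compact convex region of diameter $L$. Let $\phi$ be a probability density on $Q$, extended by zero to the plane. For a finite configuration $P$ let $D(q)=\min_{p\in P}\|q-p\|$. The coverage cost and its optimal value for $n$ sensors are
\[
H(P)=\int D(q)^2\phi(q)\,dq,\qquad H_n^*=\min_{|P|\le n}H(P)>0 .
\]
An optimal configuration exists and has $n$ distinct points, each at the center of mass of its Voronoi cell \cite[Section 4]{GL}. In particular it lies in $Q$.

\subsection{Densities with few modes}

An integrable function $g\ge0$ on $\R^2$ is \emph{unimodal} with mode $z$ if it is nonincreasing along every ray that starts at $z$. This property is also known as star unimodality. It holds for the indicator of a convex or star-shaped region. It also holds for the restriction to $Q$ of a Gaussian, or of any continuous nonnegative function with convex superlevel sets; one takes for $z$ a maximum point in $Q$. A function is \emph{$m$-modal} if it is a sum of at most $m$ unimodal functions. The only $0$-modal function is $0$. The density used in the simulations of \cite{Des} is $2$-modal.

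\subsection{Weighted-$D^2$ sampling and its guarantee}

A square grid of side $\varepsilon$ cuts $Q$ into cells $C_i$. Let $w_i$ be the mass of $C_i$ and $x_i$ its center of mass, ignoring cells of mass zero. Let $\nu$ be the measure with mass $w_i$ at $x_i$, and let
\[
J=\sum_i\int_{C_i}\|q-x_i\|^2\phi(q)\,dq\le\varepsilon^2/2
\]
be the total moment of inertia of the cells. We also allow $\varepsilon=0$, which means $d\nu=\phi\,dq$ and $J=0$. The procedure of \cite{Des} is as follows.
\begin{enumerate}
\item Draw the first sensor from $\nu$.
\item Draw the next sensor with probability proportional to $D(x)^2\,d\nu(x)$, where $D$ is the distance to the sensors drawn so far.
\item Continue until there are $k$ sensors.
\end{enumerate}
If $\int D^2d\nu$ becomes zero, the remaining sensors are put at locations already chosen. Our main result is the following.

\begin{theorem}\label{thm:main}
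Let $\phi$ be any density on $Q$, let $k\ge1$ and $\varepsilon\ge0$, and let $P$ be the $k$ sensors chosen by the weighted-$D^2$ sampling. For any $0\le m<k$ and any $m$-modal function $\psi$, put
\[
\eta=\int_{\R^2}|\phi-\psi|\,dq,\qquad
\Lambda=\frac{k}{k-m}\left(1+\frac{\eta L^2}{(k-m)H_k^*}\right).
\]
Then
\begin{equation}\label{eq:main}
\E[H(P)]\le\rho\left(\sqrt{H_k^*}+\sqrt J\right)^2+J
\end{equation}
holds with $\rho=\rho(\Lambda):=2\ln\Lambda+2\ln(10+\ln\Lambda)+17$.
\end{theorem}

As the grid is refined, the right side of \eqref{eq:main} tends to $\rho H_k^*$. The two extreme choices $\psi=0$ and $\psi=\phi$ give factors that do not depend on $k$. In the second case we also sharpen the constants.

\begin{corollary}\label{cor:const}
(a) Let $\phi$ be any density, and let $\tau$ satisfy $\int\min(\phi,\tau)\,dq\ge\frac12$. Then \eqref{eq:main} holds for all $k$ with $\rho=\rho(1+16\pi\tau L^2)$.

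(b) Let $\phi$ be $m$-modal. Then \eqref{eq:main} holds with $\rho=16$ for all $k\ge2m$, and with $\rho=\max\{16,\,2\ln m+5\}$ for all $k\ge1$.
\end{corollary}

For example, the factor $16$ applies to every mixture of at most $244$ Gaussians, on every convex region and for every number of sensors. The leading term of $\rho(\Lambda)$ cannot be improved.

\begin{theorem}\label{thm:sharp}
For $1\le m<k$, let $R(k,m)$ be the supremum of $\E[H(P)]/H_k^*$ over all $Q$ and all $m$-modal densities, with $\varepsilon=0$. Then $R(k,m)=(2+o(1))\ln\frac{k}{k-m}$ as $\frac k{k-m}\to\infty$, uniformly in $k$ and $m$.
\end{theorem}

\section{Coverage with fewer sensors and its relation to weighted $k$-means}\label{sec:removal}

We first bound the loss from giving up one sensor.

\begin{theorem}\label{thm:removal}
Let $\psi$ be $m$-modal and $\eta=\int|\phi-\psi|\,dq$. For every $n>\max(m,1)$,
\[
H_{n-1}^*-H_n^*\le\left(6\sqrt{\frac{H_n^*}{n-m}}+\frac{L\sqrt{32\eta}}{n-m}\right)^2 .
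\]
In particular, if $\phi$ is $m$-modal, then $H_{n-1}^*\le\bigl(1+\frac{36}{n-m}\bigr)H_n^*$.
\end{theorem}

The reason is that mass near a sensor must be accompanied by mass on the way to a mode. The next lemma makes this precise.

\begin{lemma}\label{lem:disc}
Let $g$ be unimodal with mode $z$. Let $B$ be the open disc with center $p$ and radius $\delta$, and suppose that $z\notin B$. Then
$\int_B\bigl(9\|q-p\|^2-\delta^2\bigr)g(q)\,dq\ge0$.
\end{lemma}

\begin{proof}
By scaling, assume $\delta=3$. We use polar coordinates about $z$. Consider a ray $q(s)$, parametrized by the distance $s$ from $z$, that meets $B$ in an interval $(s_0,s_2)$. Let $s_1=(s_0+s_2)/2$, and let $\ell$ be the distance from $p$ to the ray. Since $z\notin B$, the interval is a full chord, so
\[
\|q(s)-p\|^2=(s-s_1)^2+\ell^2,\qquad s_0=s_1-\sqrt{9-\ell^2}\ge0 .
\]
Along the ray, $g$ is a nonnegative superposition of indicators of initial segments. It is therefore enough to prove
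\[
\int_{s_0}^{t}\bigl((s-s_1)^2+\ell^2-1\bigr)\,s\,ds\ge0\qquad(s_0\le t\le s_2).
\]
This is clear if $\ell\ge1$. Otherwise put $a=\sqrt{1-\ell^2}$, and note that $s_1-3a\ge s_0\ge0$. The integrand is negative only on $(s_1-a,s_1+a)$, so it suffices to take $t=s_1+a$. After dropping the part over $[s_0,s_1-3a]$, we are left with
\[
\int_{-3a}^{a}(v^2-a^2)(v+s_1)\,dv=\tfrac{16}{3}a^3(s_1-3a)\ge0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:removal}]
Let $p_1,\dots,p_n$ be optimal. Let $\mu_i$ be the mass of the Voronoi cell of $p_i$ in the plane, and let $G_i$ be its cost. Let $2\delta_i$ be the distance from $p_i$ to the nearest other sensor, and let $B_i$ be the open disc of radius $\delta_i$ about $p_i$. Each $B_i$ lies in the cell of $p_i$, and the discs are disjoint. Their union has diameter at most $2L$, hence area at most $\pi L^2$. Thus $\sum_i\delta_i^2\le L^2$.

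Fix one mode for each component of $\psi$. There is a set $\mathcal I$ of $n-m$ indices whose discs contain none of these modes. Let $i\in\mathcal I$ and $\eta_i=\int_{B_i}|\phi-\psi|\,dq$. The function $9\|q-p_i\|^2-\delta_i^2$ is positive outside $B_i$, and its absolute value is at most $8\delta_i^2$ inside. Applying Lemma~\ref{lem:disc} to each component of $\psi$ gives
\[
9G_i-\delta_i^2\mu_i\ge\int_{B_i}\bigl(9\|q-p_i\|^2-\delta_i^2\bigr)\phi(q)\,dq\ge-8\delta_i^2\eta_i .
\]
Now delete $p_i$ and assign its whole cell to the nearest other sensor, as in \cite{ORSS}. Since $p_i$ is the center of mass of the cell, the cost rises by $4\delta_i^2\mu_i$. Hence
\[
H_{n-1}^*-H_n^*\le4\delta_i^2\mu_i\le36G_i+32\delta_i^2\eta_i .
\]
Take square roots, sum over $\mathcal I$, and apply the Cauchy--Schwarz inequality:
\[
(n-m)\sqrt{H_{n-1}^*-H_n^*}\le\sum_{i\in\mathcal I}\Bigl(6\sqrt{G_i}+\delta_i\sqrt{32\eta_i}\Bigr)
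\le6\sqrt{(n-m)H_n^*}+L\sqrt{32\eta}. \qedhere
\]
\end{proof}

The weighted $k$-means cost of a configuration is $\Phi(P)=\int D^2d\nu$. Let $\Phi_n^*$ be its minimum over configurations of at most $n$ points. The first inequality below is from \cite{Des}.

\begin{lemma}\label{lem:grid}
For every $P$, we have $H(P)\le\Phi(P)+J$ and $\sqrt{\Phi(P)}\le\sqrt{H(P)}+\sqrt J$.
\end{lemma}

\begin{proof}
For the first inequality, assign all of $C_i$ to the sensor nearest to $x_i$ and use the parallel axis theorem. For the second, note that $D(x_i)\le D(q)+\|q-x_i\|$ for $q\in C_i$, and use the triangle inequality in $L^2(\phi\,dq)$.
\end{proof}

\section{Guarantees on weighted $k$-means with spare sensors}\label{sec:kmeans}

The next theorem holds for any probability measure $\nu$ with bounded support, in any dimension. It is proved in the Appendix.

\begin{theorem}\label{thm:spare}
Let $P$ consist of $k$ points chosen by the weighted-$D^2$ sampling from $\nu$. For every integer $0\le\Delta<k$,
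\[
\E[\Phi(P)]\le\bigl(5+2(h_{k-1}-h_\Delta)\bigr)\,\Phi^*_{k-\Delta}.
\]
\end{theorem}

We combine the two steps through the following consequence of Lemma~\ref{lem:grid}:
\begin{equation}\label{eq:combine}
\text{if }\ \E[\Phi(P)]\le\rho_1\Phi^*_{k-\Delta}\ \text{ and }\ H^*_{k-\Delta}\le\rho_2H_k^*,\ \text{ then \eqref{eq:main} holds with }\rho=\rho_1\rho_2 .
\end{equation}
Indeed, $\rho_2\ge1$, so $\Phi^*_{k-\Delta}\le(\sqrt{H^*_{k-\Delta}}+\sqrt J)^2\le\rho_2(\sqrt{H^*_k}+\sqrt J)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $j=k-m$, $x=10+\ln\Lambda\ge10$ and $\Delta=\lfloor k/(76x\Lambda)\rfloor$. Since $\Lambda\ge k/j$, we have $\Delta\le j/760$.

Let $k-\Delta<n\le k$, and suppose that $H_n^*\le1.1H_k^*$. By Theorem~\ref{thm:removal} and the Cauchy--Schwarz inequality,
\[
H_{n-1}^*-H_n^*\le68\left(\frac{H_n^*}{n-m}+\frac{\eta L^2}{(n-m)^2}\right)
\le68\cdot1.1\cdot\left(\frac{760}{759}\right)^2\left(\frac{H_k^*}{j}+\frac{\eta L^2}{j^2}\right)
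\le\frac{76\Lambda}{k}H_k^* .
\]
The sum of $\Delta$ such increments is at most $H_k^*/x\le0.1H_k^*$. Downward induction on $n$ therefore gives $H^*_{k-\Delta}\le(1+1/x)H_k^*$.

Next, $h_{k-1}\le\ln k+0.58$ and $h_\Delta\ge\ln(\Delta+1)\ge\ln\bigl(k/(76x\Lambda)\bigr)$. So the factor in Theorem~\ref{thm:spare} is at most
\[
6.16+2\ln(76x\Lambda)\le2x+2\ln x-5.1 .
\]
Since $2\ln x-5.1\le0.1x$ for all $x>0$,
\[
(1+1/x)(2x+2\ln x-5.1)\le2x+2\ln x-3=\rho(\Lambda).
\]
Now apply \eqref{eq:combine}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
(a) Let $r^2=1/(4\pi k\tau)$. The integral of $\min(\phi,\tau)$ over any $k$ discs of radius $r$ is at most $1/4$. So mass at least $1/4$ lies at distance at least $r$ from all the sensors, and $H_k^*\ge1/(16\pi k\tau)$. Apply Theorem~\ref{thm:main} with $m=0$, $\psi=0$ and $\eta=1$.

(b) We first check that the guarantees \eqref{eq:reddy} and \eqref{eq:KN} apply to $\nu$. If $\nu$ has at most $k$ support points, then $\Phi(P)=0$. Otherwise, approximate $\nu$ weakly by uniform measures $\nu_N$ on finite subsets of $Q$. The costs converge uniformly over configurations of at most $k$ points in $Q$. So the optimal costs converge, and the normalizing constants of the sampling stay bounded away from zero. The expected final cost is the integral against $\nu_N^{\otimes k}$ of a continuous function that converges uniformly, so it converges too.

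With $\Delta=0$ in \eqref{eq:combine}, we may thus always take $\rho=R_k$. By \eqref{eq:reddy}, $R_k\le2\ln m+5$ if $k<2m$, and $R_k<16$ if $k<600$.

It remains to treat $k\ge\max(2m,600)$. Let $\Delta=\lfloor k/300\rfloor\ge2$ and $x=k/\Delta\in[300,450]$. Theorem~\ref{thm:removal} gives
\[
H^*_{k-\Delta}\le\exp\Bigl(\frac{36\Delta}{k/2-\Delta}\Bigr)H_k^*=e^{72/(x-2)}H_k^* .
\]
For $n=k-\Delta$, the argument of $W$ in \eqref{eq:KN} is at most $xe^{-3/4}$. The concave function $W$ lies below its tangent at $4e^4$, that is, $W(y)\le(16+ye^{-4})/5$. By \eqref{eq:combine} we may take
\[
\rho=\frac{3+\sqrt5}{2}\Bigl(4.2+\frac{x}{577}\Bigr)e^{72/(x-2)} .
\]
This is convex in $x$, because $e^{72/t}$ and $te^{72/t}$ are convex for $t>0$. It is below $15.8$ at $x=300$ and below $15.4$ at $x=450$.
\end{proof}

\section{Sharpness and higher dimensions}\label{sec:sharp}

The lower bound is a planar version of the constructions in \cite{AV,KN,Red}, in which draws are wasted on a heavy part while light clumps remain unserved.

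\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Theorem~\ref{thm:main} with $\psi=\phi$. For the lower bound let $\Lambda=k/(k-m)$; below, $o(1)$ refers to $\Lambda\to\infty$. Put $n=\lfloor m/2\rfloor$, $j=k-2n$ and $b=\lceil j\ln\Lambda\rceil$. Then $b\to\infty$, $j/b\to0$ and $\ln(n/b)=(1-o(1))\ln\Lambda$. Fix $\theta>0$, and set
\[
t=(1+\theta)\frac bn,\qquad a=\frac1t\ln\frac{n}{2b}.
\]
For $i=1,\dots,n$, place a uniform \emph{heavy} disc of mass $1$ at $(10i,0)$ and a uniform \emph{light} disc of mass $ar^2$ at $(10i,1)$. All discs have radius $r$. Their sum is $m$-modal, and normalizing it does not change the ratio. We measure costs in units of $r^2$ and let $r\to0$ with $k$ and $m$ fixed. In this limit the optimal cost is at most $n/2$, as we see by putting a sensor at the center of every disc.

In the same limit, the first $n$ draws put one sensor in each heavy disc, at independent uniform positions. The heavy discs then have costs $\frac12+\|Y_i\|^2$, with $Y_i$ uniform in the unit disc. These costs have mean $1$ and are at most $3/2$. From then on, a light disc has cost $a$ while it is empty and cost $0$ afterwards. Each of the other $n+j$ draws either occupies an empty light disc or is \emph{wasted} on a heavy disc. Until $b$ draws have been wasted, the total cost of the heavy discs is at least $\sum_i(\frac12+\|Y_i\|^2)-3b/2$. With probability $1-o(1)$ this is at least $(1-o(1))n$.

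Run the limiting process in continuous time, with the costs as rates, and let it continue past the $k$th draw. At time $t$ the number of empty light discs is binomial with mean $ne^{-at}=2b$. Given the bound above, the first $b$ wasted draws come no later than the arrivals of a Poisson process of rate $(1-o(1))n$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $b$ empty light discs and at least $b$ wasted draws at time $t$.

On this event, at least $b-j$ light discs are empty after $k$ draws. This is clear if the $k$th draw comes before time $t$. Otherwise at least $b$ of the $n+j$ draws were wasted. Therefore
\[
R(k,m)\ge(1-o(1))\frac{a(b-j)}{n/2}=\frac{2-o(1)}{1+\theta}\,\ln\Lambda .
\]
Since $\theta$ was arbitrary, the theorem follows.
\end{proof}

For log-concave components, the guarantee does not depend on the dimension.

\begin{theorem}\label{thm:dim}
Let $\phi$ be a density of bounded support in $\R^d$ that is a sum of $m<k$ log-concave functions, and let $\varepsilon=0$. Then $\E[H(P)]\le\rho\bigl(\frac{3k}{k-m}\bigr)H_k^*$.
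\end{theorem}

\begin{proof}
We use Borell's lemma \cite{Bor} in the following form. If a log-concave probability measure gives mass $\theta>\frac12$ to a ball, it gives mass at most $(1-\theta)^2/\theta$ to the complement of the concentric ball of three times the radius.

Keep the notation of the proof of Theorem~\ref{thm:removal}. For a nonzero component $g$, let $g_i(r)$ be its integral over the ball of radius $r$ about $p_i$. The inequality $g_i(\delta_i/3)\ge\frac34\int g$ holds for at most one $i$. So there are $n-m$ indices $i$ for which it fails for every component. Fix such an $i$.

If $g_i(\delta_i/3)>0$, choose $r$ with $g_i(r)=\frac43g_i(\delta_i/3)$. Apply Borell's lemma with $\theta=\frac34$ to the normalized restriction of $g$ to the ball of radius $r$. This gives $g_i(\delta_i)\ge\frac{11}{12}g_i(r)=\frac{11}{9}g_i(\delta_i/3)$. So, whether or not $g_i(\delta_i/3)>0$, at least $2/11$ of the mass of $g$ in the cell of $p_i$ lies at distance at least $\delta_i/3$ from $p_i$.

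Summing over the components gives $4\delta_i^2\mu_i\le198G_i$, and hence $H^*_{n-1}-H^*_n\le198H_n^*/(n-m)$. With $\Lambda=3k/(k-m)$, each increment in the proof of Theorem~\ref{thm:main} is again at most $76\Lambda H_k^*/k$. The rest of that proof is unchanged.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For a density with $m$ unimodal components, the logarithm in the guarantee for the weighted-$D^2$ sampling is governed by $k/(k-m)$, with leading constant exactly $2$. Two sensors per component are enough for a factor of $16$, and every density has an explicit factor that holds for all $k$.

We do not claim that the lower-order terms are sharp. The constant $16$ improves on $R_k$ only when $k$ exceeds about $600$, and it would be useful to find the true constant for $k\ge2m$. We also do not know whether the $\ln\ln\Lambda$ term in Theorem~\ref{thm:main} is needed. Sensing performance functions other than the squared distance are a further direction.

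\section*{Appendix: Proof of Theorem~\ref{thm:spare}}

We follow Dasgupta \cite{Das} in charging each repeated draw in a cluster at the average cost of the uncovered clusters. Three further ideas are Reddy's \cite[Section 2.1]{Red}: a poor first draw is repaired by a later draw near the center of mass; the excess of the outer points is paired with the deficit of the inner ones; and a harmonic clock pays for the wait. We add the $\Delta$ spare sensors, which we count as clusters of cost zero that are never covered. All details are given below, in terms of one concave potential.

Let $n=k-\Delta$, and fix an optimal partition into $n$ clusters. Clusters of mass zero are allowed; they are never drawn. Consider a cluster $A$ of mass $w>0$, with center of mass $\bar x$ and inertia $S=\int_A\|x-\bar x\|^2d\nu$. For $y\in A$ put $X(y)=w\|y-\bar x\|^2-S$. Then
\begin{equation}\label{eq:X}
X\ge-S,\qquad\int_AX\,d\nu=0,\qquad\int_A\|x-y\|^2d\nu(x)=2S+X(y).
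\end{equation}
Call $y$ \emph{inner} if $X(y)\le0$ and \emph{outer} otherwise. The inner points have positive mass. For outer $y$, let $I(y)>0$ be the integral of $\|x-y\|^2d\nu(x)$ over the inner points $x$. For $\lambda,c\ge0$ define
\[
e_y(\lambda,c)=\begin{cases}X(y)\,c,&y\text{ inner},\\[3pt]
\min\left\{\lambda,\ \dfrac{X(y)}{1/c+I(y)/(2\lambda)}\right\},&y\text{ outer},\end{cases}
\qquad F_y(\lambda,c)=2Sc+e_y(\lambda,c),
\]
where $e_y=0$ for outer $y$ if $\lambda c=0$. The function $F_y$ is nonnegative, jointly concave, and nondecreasing in each variable. Also $e_y\le X(y)c$. In the next three lemmas, $D$ is the distance to an arbitrary nonempty finite set.

\begin{lemma}[\cite{MRS}]\label{lem:five}
If a point of $A$ is added with probability proportional to $D^2d\nu$, the expected cost of $A$ afterwards is at most $5S$.
\end{lemma}

\begin{proof}
We recall the proof, to confirm that it holds for measures. Let $v=\int_AD^2d\nu$. If $a=D(x)\le b=D(y)$ and $r=\|x-y\|$, then $b\le a+r$, and so $a^2\min(b,r)^2+b^2\min(a,r)^2\le5a^2r^2$. By symmetry, the expected cost is at most
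\[
\frac5{2v}\iint_{A\times A}\min(D(x),D(y))^2\|x-y\|^2\,d\nu\,d\nu=\frac5v\int_0^\infty\nu(A_t)S_t\,dt\le5S .
\]
Here $A_t=\{x\in A:D(x)^2>t\}$, and $S_t\le S$ is the inertia of $A_t$ about its own center of mass.
\end{proof}

\begin{lemma}\label{lem:first}
For all $\lambda,c\ge0$, we have $\int_AD(y)^2e_y(\lambda,c)\,d\nu(y)\le2S\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:X}, the positive and negative parts $X_+$ and $X_-$ have the same integral $Z$ over $A$. We may assume $\lambda,c,Z>0$, since otherwise $e_y\le0$ almost everywhere. For outer $y$ and inner $x$, the triangle and Cauchy--Schwarz inequalities give
\[
D(y)^2\le\bigl(D(x)+\|x-y\|\bigr)^2\le\left(cD(x)^2+\frac{2\lambda\|x-y\|^2}{I(y)}\right)\left(\frac1c+\frac{I(y)}{2\lambda}\right).
\]
Average over $x$ with respect to $X_-(x)\,d\nu(x)/Z$. Since $X_-\le S$, we obtain
\[
D(y)^2e_y(\lambda,c)\le\frac{X(y)}{Z}\left(c\int_AD^2X_-\,d\nu+2S\lambda\right).
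\]
So the outer points contribute at most $c\int_AD^2X_-\,d\nu+2S\lambda$. The inner points contribute exactly $-c\int_AD^2X_-\,d\nu$.
\end{proof}

\begin{lemma}\label{lem:repeat}
Let $y\in A$ satisfy $D(y)=0$, and let $\lambda,c>0$. There are a supergradient $(\alpha,\beta)$ of $F_y$ at $(\lambda,c)$, with $\alpha\ge0$, and a choice $y'(x)\in\{x,y\}$ for each $x\in A$, such that
\[
\int_AD(x)^2\bigl(\lambda+F_{y'(x)}(\lambda,c)-F_y(\lambda,c)\bigr)\,d\nu(x)\le\lambda\beta .
\]
\end{lemma}

\begin{proof}
Every supergradient has $\alpha\ge0$, because $F_y$ is nondecreasing. Note also that $D(x)\le\|x-y\|$.

\emph{Case 1}: $y$ is inner. Take $y'=y$ and $\beta=2S+X(y)$, and use \eqref{eq:X}.

\emph{Case 2}: $y$ is outer and $e_y=\lambda$. Then $(1,2S)$ is a supergradient. Take $y'(x)=x$. The integral equals $\int_AD(x)^2e_x\,d\nu(x)$, which is at most $2S\lambda$ by Lemma~\ref{lem:first}.

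\emph{Case 3}: $y$ is outer and $e_y<\lambda$. Take $y'(x)=x$ for inner $x$, and $y'(x)=y$ otherwise. The expression in parentheses equals $\lambda$ for outer $x$. For inner $x$ it is at most $\lambda-e_y$, which is positive. Put $z=cI(y)/(2\lambda)$, so that $e_y=X(y)c/(1+z)$. The integral is at most
\[
\lambda\bigl(2S+X(y)\bigr)-I(y)e_y=\lambda\left(2S+X(y)\frac{1-z}{1+z}\right)\le\lambda\left(2S+\frac{X(y)}{(1+z)^2}\right)=\lambda\,\frac{\partial F_y}{\partial c}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
Let $S_a$ be the inertia of cluster $a$, so that $\sum_aS_a=\Phi_n^*$. A cluster is \emph{covered} once a point has been drawn from it. Its expected cost just after that draw is at most $5S_a$, by Lemma~\ref{lem:five} or, for the very first draw, by \eqref{eq:X}. Costs never increase, so the covered clusters contribute at most $5\Phi_n^*$ to $\E[\Phi(P)]$.

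We now bound the cost of the uncovered clusters. At any time after the first draw, let $u$ be their number, $v_b$ their costs and $U=\sum_bv_b$. Let $s$ be the number of draws so far that fell in a cluster that was already covered. Each covered cluster $a$ has a marked sensor $y_a$. It is initially the first point drawn in that cluster. While $U>0$, it is updated at each later draw there by the rule of Lemma~\ref{lem:repeat}, using the values
\[
\lambda=\frac{U}{u+\Delta},\qquad c=c_u:=h_{u+\Delta}-h_\Delta
\]
from just before the draw. Define $\Psi=0$ if $U=0$, and otherwise
\[
\Psi=s\lambda+\sum_{a\text{ covered}}F_{y_a}(\lambda,c_u)+2c_{u-1}\sum_{b\text{ uncovered}}S_b .
\]
All terms are nonnegative and nondecreasing in $\lambda$. We claim that $\Psi$ is a supermartingale.

If $U=0$, then $\Psi$ stays zero. Suppose that $U>0$, and let $\Psi'$ be the value after drawing $x$. We must show that $\int(\Psi'-\Psi)D(x)^2d\nu(x)\le0$. Let $(\alpha,\beta)$ be the sum, over the covered clusters, of the supergradients from Lemma~\ref{lem:repeat}.

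A draw in a covered cluster raises $s$ by one, leaves $u$ unchanged and does not raise $\lambda$. By Lemma~\ref{lem:repeat}, these draws contribute at most $\lambda\beta$ to the integral.

After a draw $x$ in an uncovered cluster $b$, the new value of $\lambda$ is at most $\lambda_b=(U-v_b)/(u-1+\Delta)$, and $c$ falls by $1/(u+\Delta)$. By monotonicity and concavity,
\[
\Psi'-\Psi\le(s+\alpha)(\lambda_b-\lambda)-\frac{\beta}{u+\Delta}+e_x(\lambda_b,c_{u-1})-\frac{2}{u-1+\Delta}\sum_{\substack{b'\text{ uncovered}\\ b'\ne b}}S_{b'} .
\]
If $u=1$, we read $\lambda_b$ and the last two terms as zero. We integrate the four terms against $D^2d\nu$ over all uncovered clusters.
\begin{itemize}
\item The first term contributes at most $0$. This is clear for $u=1$, and for $u\ge2$,
\[
\sum_bv_b\lambda_b=\frac{U^2-\sum_bv_b^2}{u-1+\Delta}\le\frac{(u-1)U^2}{u(u-1+\Delta)}\le\frac{U^2}{u+\Delta}=\sum_bv_b\lambda .
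\]
\item The second contributes $-\lambda\beta$, which cancels the contribution of the covered clusters.
\item The third contributes at most $\sum_b2S_b\lambda_b$, by Lemma~\ref{lem:first}.
\item The fourth contributes exactly $-\sum_{b'}2S_{b'}\lambda_{b'}$.
\end{itemize}
This proves the claim.

After the first draw $y$ we have $s=0$ and $u=n-1$, so $\Psi\le c_{n-1}\bigl(2\Phi_n^*+X(y)\bigr)$. By \eqref{eq:X}, $\E[X(y)]=0$. Hence $\E[\Psi]\le2c_{n-1}\Phi_n^*=2(h_{k-1}-h_\Delta)\Phi_n^*$ at all later times.

Finally, if $U>0$ after $k$ draws, then $s=k-(n-u)=u+\Delta$, and so $\Psi\ge s\lambda=U$. The uncovered clusters therefore contribute at most $2(h_{k-1}-h_\Delta)\Phi_n^*$ to $\E[\Phi(P)]$.
\end{proof}

\end{document}
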